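\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Newt}{\mathcal{N}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\br}{\mathbf{r}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
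\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bDelta}{\boldsymbol{\Delta}}

\title{\bf A Short Proof That Transformers Emulate\\ In-context Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giannou, Yang, Wang, Papailiopoulos and Lee showed that Transformers with linear attention and ReLU layers can run the damped Newton's method on the regularized logistic loss. We give a short, self-contained proof of their theorem. Convergence follows from one inequality for the Euclidean norm of the gradient, without the theory of self-concordant functions. The construction obtains both the gradient and the Hessian from one piecewise linear approximation of the sigmoid, without multivariate approximation theory. The bounds also improve: for accuracy $\epsilon$ per step, the width falls from $O(d/\epsilon^4)$ to $O(d/\epsilon)$, and the final error from $O(\sqrt\epsilon)$ to $O(\epsilon)$.
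\end{abstract}

\section{Introduction}

A trained Transformer can solve a learning problem that is presented to it only through examples in its input \citep{garg}. One way to study this ability, called \emph{in-context learning}, is to exhibit weights under which the forward pass runs a known algorithm. The first such constructions were for gradient descent \citep{akyurek,oswald,bai}.

\citet{giannou} carried this program to second-order optimization. Their main theorem says that a linear Transformer can emulate the damped Newton's method for regularized logistic regression, and that the emulated iterates approach the minimizer. The proof is long. Its convergence half treats boundedness, initial descent and quadratic convergence by three different arguments, which rest on the theory of self-concordance and on inequalities checked by computer plots. Its constructive half calls on a multivariate approximation theorem and follows five error terms through the network. This leads us to ask:
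\begin{center}
``\textit{How much of this machinery does in-context Newton's method need?}''
\end{center}

\paragraph{Main contributions.}
We prove the theorem for the same architecture, input format and step size, using only calculus and linear algebra.

\begin{theorem}[Informal]
Fix the regularization parameter and a bound on the initial point. A linear Transformer of width $O(d/\epsilon)$ and depth $O(\log\log(1/\epsilon))$ performs a damped Newton step on the regularized logistic loss up to error $\epsilon$. After $O(\log\log(1/\epsilon))$ such steps, it is within $\epsilon$ of the minimizer.
\end{theorem}

Three observations shorten the proof.
\begin{itemize}
\item From \emph{every} point, a damped Newton step reduces a suitably scaled gradient norm $u$ to at most $u^2/(1+u)$. Boundedness, initial descent and quadratic convergence can all be read off this recursion, also in the presence of errors.
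\item The products that make up the Hessian are approximately difference quotients of the sigmoid. So the ReLU layers only have to interpolate functions of one variable.
\item In coordinates where the Hessian is the identity, the damped step is a Lipschitz function of the gradient. So the square root in the step size costs no accuracy.
\end{itemize}

\section{Related work}

The closest work is that of \citet{giannou}, and we know of no other proof of their theorem. We keep their overall plan: form the gradient and the Hessian, invert by the iteration of \citet{schulz}, approximate the step size with ReLUs, and treat the result as an inexact Newton's method. That inversion scheme was also implemented in Transformers by \citet{looped} and \citet{fu}. Among first-order constructions for classification, \citet{bai} implement gradient descent by approximating the derivative of the loss with ReLUs, and \citet{zhangcao} implement normalized gradient descent on the exponential loss with softmax attention.

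Approximating a Hessian by differences of gradients is classical. Inside a Transformer, \citet{panigrahi} used difference quotients to avoid token-wise products when simulating backpropagation. We use them for the same purpose.

The usual analysis of the damped Newton's method goes through self-concordance \citep{nesterov}; \citet{zhangxiao} treat an inexact version. The property of the logistic loss that we use, that its second derivative dominates its third, was singled out by \citet{bach} and developed by \citet{sun} and \citet{doikov}. Our estimate \eqref{eq:taylor} is a one-dimensional case of Lemma~2.7 of \citet{doikov}. Tracking the norm of the residual through both phases of a damped Newton's method is also a known idea: see \citet{polyak}, who use a different step size. We have not seen Lemma~\ref{lem:key}, which concerns the step size defined by the Newton decrement, stated elsewhere.

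\section{Preliminaries}

\paragraph{Notation.}
Vectors are columns, and $\norm{\cdot}$ is the Euclidean norm or the corresponding operator norm. We write $\bZ_{j,:}$ for row $j$ of a matrix $\bZ$, and $\one,\be\in\R^n$ for the all-ones vector and the first standard basis vector. Scalar functions act entrywise. In our formal results, $O(\cdot)$ hides only absolute constants.

\subsection{The Transformer architecture}

As in \citet{giannou}, a layer of a \emph{linear Transformer} acts on a matrix $\bH$, with one column per token, by an attention step followed by a feed-forward step:
\[
\bH'=\bH+\sum_{h}\bW_V^{(h)}\bH\,(\bW_K^{(h)}\bH)^\top(\bW_Q^{(h)}\bH),
\qquad
\bH''=\bH'+\bW_2\,\sigma(\bW_1\bH').
\]
Here $h$ ranges over the heads and $\sigma(z)=\max\{z,0\}$. The \emph{depth} is the number of layers. The \emph{width} is the largest number of rows of $\bH$ or of any $\bW_1$.

\subsection{In-context logistic regression}

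The context consists of covariates $\ba_1,\dots,\ba_n\in\R^d$, which are the rows of a matrix $\bA$, and labels $\by\in\{-1,1\}^n$. As in the input format of \citet{giannou}, $n\ge d$. For $\mu>0$, the task is to find the minimizer $\hat\bw$ of
\[
f(\bx)=\frac1n\sum_{i=1}^n\ln\bigl(1+\exp(-y_i\ba_i^\top\bx)\bigr)+\frac\mu2\norm{\bx}^2 .
\]
We make their assumption on the data throughout.

\begin{assumption}
Every covariate satisfies $\norm{\ba_i}\le1$.
\end{assumption}

Let $s(z)=1/(1+e^{-z})$. Then $s'=s(1-s)$ and $s''=s'(1-2s)$, so $|s''|\le s'\le1$. Differentiation gives
\begin{equation}\label{eq:derivatives}
\nabla f(\bx)=\frac1n\sum_i\Bigl(s(\ba_i^\top\bx)-\frac{1+y_i}{2}\Bigr)\ba_i+\mu\bx,
\qquad
\nabla^2f(\bx)=\frac1n\sum_i s'(\ba_i^\top\bx)\,\ba_i\ba_i^\top+\mu\id .
\end{equation}
Consequently
\begin{equation}\label{eq:basic}
\mu\id\preceq\nabla^2f(\bx)\preceq(1+\mu)\id,
\qquad
\mu\norm{\bx-\hat\bw}\le\norm{\nabla f(\bx)}\le1+\mu\norm{\bx}.
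\end{equation}
Let $\kappa_f$ be the supremum over $\bx$ of the condition number of $\nabla^2f(\bx)$. By \eqref{eq:basic}, $\kappa_f\le(1+\mu)/\mu$.

\paragraph{Newton's method.}
Put $\lambda(\bx)=\bigl(\nabla f(\bx)^\top\nabla^2f(\bx)^{-1}\nabla f(\bx)\bigr)^{1/2}$. The update to be emulated is
\[
\Newt(\bx)=\bx-\eta(\bx)\,\nabla^2f(\bx)^{-1}\nabla f(\bx),
\qquad
\eta(\bx)=\frac{2\sqrt\mu}{2\sqrt\mu+\lambda(\bx)} .
\]

\section{Main results for logistic regression}

\begin{theorem}\label{thm:main}
Let $n\ge d$ and $T$ be positive integers, and let $\mu>0$, $R\ge0$, $\epsilon\in(0,1]$ and $1\le\kappa\le(1+\mu)/\mu$. There is a linear Transformer with two heads per layer, of width
\[
O\Bigl(d+(d+\mu R)\frac{1+\mu}{\epsilon\mu^2}\Bigr)
\]
and of depth at most
\[
T(11+k),\qquad k=2\log_2\kappa+\log_2\ln\frac{(1+\mu)^3}{\epsilon^2\mu^2},
\]
with the following property. Given any data with $\kappa_f\le\kappa$ and any $\bx_0$ with $\norm{\bx_0}\le R$, it computes iterates $\bx_1,\dots,\bx_T$ with $\norm{\bx_{t+1}-\Newt(\bx_t)}\le\epsilon$ for all $t<T$. If in addition $\epsilon\le1/8$ and $T\ge40(R+1/\mu)+\log_2\log_2(1/\epsilon)$, then $\norm{\bx_T-\hat\bw}\le\epsilon/5$.
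\end{theorem}

\begin{remark}[Comparison with the original statement]
The main theorem of \citet[Section~5]{giannou} has depth $T(11+2k)$, final error $O(\sqrt{\epsilon(1+\mu)/(4\mu)})$, and width $O(dD)$ with $D=(1+\mu)^6/(\epsilon^4\mu^8)$. To recover it, take $\kappa=\kappa_f$. (For $\epsilon>1$, use the network for $\epsilon=1$.) Our depth and final error are smaller. For the width, $\omega=(1+\mu)/(\epsilon\mu^2)$ satisfies $\omega\le1+\omega^4\le1+D$.

We display three things that their statement leaves implicit. The additive $d$ is the size of their input. The lower bound on $T$ corresponds to the one in their convergence theorem. Finally, their proof also depends on the initial point: among its requirements is a width of order $(1+C\mu)/(\epsilon\mu)$, with $C\ge\norm{\bx_0}$. Our term $\mu R\omega$ is likewise of lower order in $\epsilon$ than $D$, being at most $D$ once $R\mu^2\epsilon^3\le1$. If $R\le d/\mu$, for instance if $\bx_0=\mathbf 0$, it is at most $d\omega$ for every $\epsilon$.
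\end{remark}

Theorem~\ref{thm:main} follows from a construction for one step and a convergence result for inexact steps. We state them in turn and combine them in Appendix~\ref{app:main}.

\subsection{Implementing one Newton step}

\begin{theorem}\label{thm:step}
Let $\delta\in(0,1]$, $\kappa\ge1$ and $\Gamma>0$. There is a linear Transformer with two heads per layer, width $O(d+d/(\delta\mu)+\Gamma/\delta)$ and depth $7+\ell$, where $\ell=\lceil\log_2(2\kappa^2\ln(20\kappa/\delta))\rceil$, with the following property. Whenever $\kappa_f\le\kappa$ and $\norm{\nabla f(\bx)}\le\mu\Gamma$, it maps any encoding of $\bx$ to an encoding of a point $\bx'$ with $\norm{\bx'-\Newt(\bx)}\le\delta$.
\end{theorem}

An encoding is a $(6d+4)\times n$ matrix that holds the data, the current point and some scratch space; see \eqref{eq:input}. The first four layers form the gradient, the Hessian and a first guess for its inverse. The next $\ell$ layers refine the guess. The last three compute the direction, the step size and the update. The proof is in Appendix~\ref{app:construction}.

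\subsection{Convergence of the inexact method}

We measure progress by $u(\bx)=5\norm{\nabla f(\bx)}/\mu$.

\begin{theorem}\label{thm:convergence}
Let $\epsilon\in(0,1]$ and $\delta=\epsilon\mu/(10(1+\mu))$. Suppose that $\norm{\bx_{t+1}-\Newt(\bx_t)}\le\delta$ for $0\le t<T$, and write $u_t=u(\bx_t)$. Then $u_T\le\max\{u_0,\epsilon\}$. If $\epsilon\le1/8$ and $T\ge8u_0+\log_2\log_2(1/\epsilon)$, then $u_T\le\epsilon$.
\end{theorem}

The first conclusion keeps the iterates in the region where Theorem~\ref{thm:step} applies, and the second gives the final accuracy. Both are proved in Appendix~\ref{app:convergence}.

\section{Discussion}

In-context Newton's method for logistic regression needs only matrix products, interpolation of three functions of one variable, and a scalar recursion for the gradient norm. Like the original theorem, ours concerns what the architecture can represent in exact arithmetic, and says nothing about which weights training finds. We do not claim that the width is optimal.

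\appendix

\section{Convergence of the inexact damped Newton's method}\label{app:convergence}

\begin{lemma}\label{lem:key}
For every $\bx\in\R^d$, we have $u(\Newt(\bx))\le u(\bx)^2/(1+u(\bx))$.
\end{lemma}

\begin{proof}
Since $|s''|\le s'$, we have $|s''(z+t)|\le s'(z+t)\le e^{|t|}s'(z)$. For $|t|\le2$, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
|s(z+t)-s(z)-s'(z)t|\le s'(z)t^2\int_0^1(1-b)e^{2b}\,\mathrm db=\frac{e^2-3}{4}\,s'(z)t^2\le1.1\,s'(z)t^2 .
\end{equation}
Let $\bg=\nabla f(\bx)$ and $\bM=\nabla^2f(\bx)$, and drop the argument $\bx$ from $u,\lambda,\eta$. We may assume $\bg\ne\mathbf 0$. Put $\tau=\lambda/(2\sqrt\mu)$, so that $\eta=1/(1+\tau)$, and put $\rho=2\eta\tau=2(1-\eta)<2$. The step $\bDelta=-\eta\bM^{-1}\bg$ satisfies
\[
\mu\norm{\bDelta}^2\le\bDelta^\top\bM\bDelta=\eta^2\lambda^2=\mu\rho^2,
\qquad
\mu\rho^2=-\eta\,\bg^\top\bDelta\le\eta\norm{\bg}\norm{\bDelta}.
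\]
So $\norm{\bDelta}=\xi\rho$ for some $\xi\in[0,1]$, and $\mu\rho^2\le\eta\rho\xi\norm{\bg}$. Now use \eqref{eq:derivatives}, and apply \eqref{eq:taylor} with $z=\ba_i^\top\bx$ and $t=\ba_i^\top\bDelta$:
\begin{align*}
\norm{\nabla f(\bx+\bDelta)-\bg-\bM\bDelta}
&\le\frac{1.1}{n}\sum_is'(\ba_i^\top\bx)(\ba_i^\top\bDelta)^2
=1.1\,\bDelta^\top(\bM-\mu\id)\bDelta\\
&=1.1\,\mu\rho^2(1-\xi^2)
\le1.1\,\eta\rho\,\xi(1-\xi^2)\norm{\bg}
\le0.9\,\eta(1-\eta)\norm{\bg}.
\end{align*}
The last step uses $\xi(1-\xi^2)\le2/(3\sqrt3)<0.4$. Since $\bg+\bM\bDelta=(1-\eta)\bg$, we obtain
\[
\frac{\norm{\nabla f(\bx+\bDelta)}}{\norm{\bg}}\le(1-\eta)(1+0.9\eta)\le\frac{1-\eta}{1-0.9\eta}=\frac{10\tau}{1+10\tau}\le\frac{u}{1+u},
\]
where $10\tau\le u$ because $\lambda\le\norm{\bg}/\sqrt\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
By \eqref{eq:basic}, moving a point by at most $\delta$ changes $u$ by at most $5(1+\mu)\delta/\mu=\epsilon/2$. Hence Lemma~\ref{lem:key} gives
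\begin{equation}\label{eq:recursion}
u_{t+1}\le\frac{u_t^2}{1+u_t}+\frac\epsilon2=u_t-\frac{u_t}{1+u_t}+\frac\epsilon2 .
\end{equation}

\emph{Boundedness.} Let $U=\max\{u_0,\epsilon\}$. The right side of \eqref{eq:recursion} is increasing in $u_t$. At $u_t=U$ it is at most $U$, since $U/(1+U)\ge\epsilon/2$. So $u_t\le U$ for all $t\le T$.

\emph{Constant decrease.} Now assume the stated bounds on $\epsilon$ and $T$. While $u_t>1/4$, each step lowers $u_t$ by at least $1/5-1/16>1/8$. So $u_{t_0}\le1/4$ for some $t_0\le8u_0$.

\emph{Quadratic convergence.} By \eqref{eq:recursion}, $u_{t+1}\le\max\{2u_t^2,\epsilon\}$. As $2\epsilon^2\le\epsilon$, induction gives $u_{t_0+j}\le\max\{\frac12\,2^{-2^j},\epsilon\}$. Take $j=T-t_0\ge\log_2\log_2(1/\epsilon)$.
\end{proof}

\section{The Transformer for logistic regression}\label{app:construction}

\paragraph{Input format.}
Let $\bE=[\id_d\;\mathbf 0]\in\R^{d\times n}$. Note that $\bE\bE^\top=\id_d$ and $\bE_{1,:}=\be^\top$. An \emph{encoding} of $\bx$ is a vertical stack of blocks
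\begin{equation}\label{eq:input}
\bH=\bigl(\bE;\ \bP;\ \bG;\ \bC;\ \bA^\top;\ \by^\top;\ \bX;\ \tfrac1n\be^\top;\ \br^\top;\ \one^\top\bigr)\in\R^{(6d+4)\times n},
\qquad \bX=\bx\one^\top .
\end{equation}
The scratch blocks $\bP,\bG,\bC\in\R^{d\times n}$ and $\br^\top\in\R^{1\times n}$ may hold arbitrary values, so they need no resetting between steps. The input of \citet{giannou} is the case $\bP=\bG=\bE$, $\bC=\mathbf 0$, $\br=\mathbf 0$.

\subsection{Building blocks}

Call a matrix \emph{available} if it equals $\bL\bH$ for a fixed matrix $\bL$ with at most $d$ rows. A \emph{spline} is a continuous piecewise linear function on $\R$ with finitely many knots.

\begin{lemma}\label{lem:layer}
An attention step with two heads can overwrite any one block by $\bV\bK^\top\bQ+\bU$, for available $\bV,\bK,\bQ,\bU$ of matching sizes. A feed-forward step can simultaneously overwrite any set of rows by linear combinations of splines of available rows. It needs $O(1)$ neurons for each overwritten row and for each knot of each spline evaluation.
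\end{lemma}

\begin{proof}
Let $\bZ$ be the block. One head adds $\bV\bK^\top\bQ$ to it. The other adds $\bE\bE^\top(\bU-\bZ)=\bU-\bZ$, with $\be^\top$ in place of $\bE$ if $\bZ$ is a single row. In both heads, the weight matrices are the relevant matrices $\bL$ padded with zero rows.

A spline with knots $t_j$ is an affine function plus a linear combination of the functions $\sigma(z-t_j)$. The row $\one^\top$ supplies the constants. The identity $z=\sigma(z)-\sigma(-z)$ supplies the linear terms, including the one that cancels the old content of the row.
\end{proof}

\begin{lemma}\label{lem:spline}
\textup{(a)} For each integer $N\ge2$ there is a spline $\hat s$ with $N-1$ knots such that, for all $z\in\R$ and $a\in[-1,1]$,
\[
|\hat s(z)-s(z)|\le\frac1N,
\qquad
\bigl|N\bigl(\hat s(z+a/N)-\hat s(z)\bigr)-s'(z)\,a\bigr|\le\frac{2|a|}{N}.
\]
\textup{(b)} Let $\psi$ be positive, continuous and monotone on a compact interval, and let $\theta\in(0,1]$. There is a spline $\hat\psi$ with $O(1+\theta^{-1}\ln(\max\psi/\min\psi))$ knots such that $|\hat\psi-\psi|\le\theta\psi$ on the interval.
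\end{lemma}

\begin{proof}
(a) Interpolate $s$ at the points $s^{-1}(j/N)$, $1\le j<N$, and extend by constants. On each of the $N$ pieces, $s$ varies by at most $1/N$. This gives the first bound. The derivative $s'=s(1-s)$ also varies by at most $1/N$ on each piece, because $p(1-p)$ is $1$-Lipschitz on $[0,1]$. The slope of $\hat s$ is a value of $s'$ on each bounded piece, and is the limit $0$ of $s'$ on each unbounded piece. Thus $|\hat s'-s'|\le1/N$ away from the knots. Since $|s''|\le1$, it follows that $\hat s'$ is within $2/N$ of $s'(z)$ between $z$ and $z+a/N$. Integrating gives the second bound.

(b) Interpolate at the endpoints and at points where $\psi$ takes the values $(1+\theta)^j\min\psi$. On each piece, $\psi$ and $\hat\psi$ lie in a common interval $[b,(1+\theta)b]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

Put $\theta=\delta/20$ and $N=1+\lceil2/(\theta\mu)\rceil$, and take $\hat s$ from Lemma~\ref{lem:spline}(a). By Lemma~\ref{lem:spline}(b), choose splines $\hat\varphi$ and $\hat\psi$ that approximate
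\begin{align*}
\varphi(z)&=3/(4\kappa z)&&\text{on $[\mu/2,\,2+2\mu]$, with relative error $1/10$,}\\
\psi(q)&=1/(1+\sqrt q)&&\text{on $[0,(\Gamma+\theta)^2]$, with relative error $\theta$.}
\end{align*}
They have $O(1+1/\mu)$ and $O(1+\Gamma/\delta)$ knots, respectively.

\paragraph{Construction.}
The whole network is the following program, in which $j$ ranges over $1,\dots,d$.
\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
Layer & Attention step & Feed-forward step\\
\midrule
$1$ & $\br^\top\gets\be^\top\bX^\top\bA^\top$
 & $\bP_{j,:}\gets N\bigl(\hat s(\br^\top+(\bA^\top)_{j,:}/N)-\hat s(\br^\top)\bigr)$,\\
 & & $\br^\top\gets\hat s(\br^\top)-(\one^\top+\by^\top)/2$\\
$2$ & $\bG\gets\frac1n\bA^\top\br\one^\top+\mu\bX$ & \\
$3$ & $\br^\top\gets\frac1n\bP_{1,:}\bigl((\bA^\top)_{1,:}\bigr)^\top\one^\top+\mu\one^\top$
 & $\br^\top\gets\hat\varphi(\br^\top)$\\
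$4$ & $\bP\gets\frac1n\bP\bA\bE+\mu\bE$
 & $\bC_{j,:}\gets\sigma\bigl(\br^\top-(\one^\top-\bE_{j,:})/\mu\bigr)$\\
$5,\dots,\ell+4$ & $\bC\gets2\bC-\bC\bP^\top\bC$ & \\
$\ell+5$ & $\bP\gets\bC\bE^\top\bG$ & \\
$\ell+6$ & $\br^\top\gets\frac1{4\mu}\be^\top\bG^\top\bP$ & $\br^\top\gets\hat\psi(\br^\top)$\\
$\ell+7$ & $\bX\gets\bX-\bP\be\,\br^\top$ & \\
\bottomrule
\end{tabular}
\end{center}
Every entry has the form allowed by Lemma~\ref{lem:layer}. So this is a linear Transformer with two heads per layer, depth $\ell+7$, and width $O(dN+1/\mu+\Gamma/\delta)=O(d+d/(\delta\mu)+\Gamma/\delta)$.

We now run it on an encoding of $\bx$. Let $\bg=\nabla f(\bx)$ and $\bM=\nabla^2f(\bx)$. Let $m_-$ and $m_+$ be the smallest and largest eigenvalues of $\bM$, so that $\mu\le m_-\le m_+\le\kappa m_-$.

\paragraph{Step 1: Gradient and Hessian.}
The first attention step sets $r_i=\ba_i^\top\bx$. By Lemma~\ref{lem:spline}(a), applied to each coordinate, column $i$ of $\bP$ then becomes a vector $\bp_i$ with $\norm{\bp_i-s'(\ba_i^\top\bx)\ba_i}\le2\norm{\ba_i}/N\le\theta\mu$. Define
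\[
\hat\bg=\frac1n\sum_i\Bigl(\hat s(\ba_i^\top\bx)-\frac{1+y_i}2\Bigr)\ba_i+\mu\bx,
\qquad
\bB=\frac1n\sum_i\ba_i\bp_i^\top+\mu\id .
\]
Comparison with \eqref{eq:derivatives} gives
\begin{equation}\label{eq:errors}
\norm{\hat\bg-\bg}\le\theta\mu,\qquad\norm{\bB-\bM}\le\theta\mu .
\end{equation}
Layer 2 sets $\bG=\hat\bg\one^\top$. Layer 3 sets $\br=\alpha\one$, where $\alpha=\hat\varphi(B_{11})$. The attention step of layer 4 sets $\bP=\bB^\top\bE$. We will not need $\bB$ to be symmetric.

\paragraph{Step 2: Inversion.}
The number $\alpha$ adapts the first guess to the scale of the current Hessian, which lets the depth depend on $\kappa$ rather than on $(1+\mu)/\mu$. By \eqref{eq:errors} and $\theta\le1/20$, we have $B_{11}\in[0.95m_-,1.05m_+]\subset[\mu/2,2+2\mu]$. Therefore
\[
\frac{0.6}{\kappa^2m_-}\le\frac{0.9\cdot0.75}{1.05\,\kappa m_+}\le\alpha\le\frac{1.1\cdot0.75}{0.95\,\kappa m_-}\le\frac1{m_+},
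\]
and so
\[
\norm{\id-\alpha\bB}\le\norm{\id-\alpha\bM}+\alpha\theta\mu\le1-0.95\,\alpha m_-\le1-\frac1{2\kappa^2}.
\]
Since $0<\alpha\le1/\mu$ and the entries of $\bE$ are $0$ or $1$, the feed-forward step of layer 4 sets $\bC=\alpha\bE$. After layer $4+j$, for $0\le j\le\ell$, we then have $\bC=\bY_j\bE$, where $\bY_0=\alpha\id$ and $\bY_{j+1}=2\bY_j-\bY_j\bB\bY_j$. This is Schulz's iteration, and $\id-\bY_{j+1}\bB=(\id-\bY_j\bB)^2$. By the choice of $\ell$, the matrix $\bY=\bY_\ell$ satisfies
\begin{equation}\label{eq:inverse}
\norm{\id-\bY\bB}\le\exp\bigl(-2^\ell/(2\kappa^2)\bigr)\le\theta/\kappa .
\end{equation}

\paragraph{Step 3: Update.}
The last three layers set $\bP=\bY\hat\bg\one^\top$, then $\br=\hat\psi(q)\one$ with $q=\hat\bg^\top\bY\hat\bg/(4\mu)$, and finally $\bX=\bx'\one^\top$ with
\[
\bx'=\bx-\hat\psi(q)\,\bY\hat\bg .
\]
Only $\bX$ and the scratch blocks have changed, so the output is an encoding of $\bx'$.

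\paragraph{Step 4: Error analysis.}
Let $\bS=\bM^{-1/2}$, and change coordinates by setting
\[
\bv=\frac{\bS\bg}{2\sqrt\mu},\qquad
\hat\bv=\frac{\bS\hat\bg}{2\sqrt\mu},\qquad
\tilde\bY=\bS^{-1}\bY\bS^{-1}.
\]
Since $\norm{\bS}\le1/\sqrt\mu$, \eqref{eq:errors} gives $\norm{\hat\bv-\bv}\le\theta/2$, and hence $\norm{\hat\bv}\le(\Gamma+\theta)/2$. The matrices $\bF_1=\bS(\bB-\bM)\bS$ and $\bF_2=\bS^{-1}(\id-\bY\bB)\bS$ have norm at most $\theta$, by \eqref{eq:errors}, \eqref{eq:inverse} and $\norm{\bS^{-1}}\norm{\bS}\le\sqrt\kappa$. They satisfy $\tilde\bY(\id+\bF_1)=\id-\bF_2$, so
\[
\norm{\tilde\bY-\id}=\norm{(\bF_1+\bF_2)(\id+\bF_1)^{-1}}\le\frac{2\theta}{1-\theta}\le3\theta .
\]
Thus $q=\hat\bv^\top\tilde\bY\hat\bv$ lies between $(1-3\theta)\norm{\hat\bv}^2$ and $(1+3\theta)\norm{\hat\bv}^2$. In particular $q\in[0,(\Gamma+\theta)^2]$, and
\[
\hat\psi(q)=\frac{c}{1+\norm{\hat\bv}}
\qquad\text{for some } c\in\Bigl[\frac{1-\theta}{1+3\theta},\ \frac{1+\theta}{1-3\theta}\Bigr].
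\]
As $\theta\le1/20$, it follows that
\[
\norm{c\tilde\bY-\id}\le3\theta c+|c-1|\le\frac{3\theta(1+\theta)+4\theta}{1-3\theta}\le9\theta .
\]
Let $\Phi(\bv)=\bv/(1+\norm{\bv})$. This map takes values in the unit ball. It is $1$-Lipschitz, since its Jacobian is symmetric with eigenvalues in $\{(1+\norm{\bv})^{-1},(1+\norm{\bv})^{-2}\}$. The exact and the computed steps are
\[
\bx-\Newt(\bx)=2\sqrt\mu\,\bS\,\Phi(\bv),
\qquad
\bx-\bx'=2\sqrt\mu\,\bS\,c\tilde\bY\,\Phi(\hat\bv).
\]
Therefore $\norm{\bx'-\Newt(\bx)}\le2\bigl(\norm{c\tilde\bY-\id}+\norm{\hat\bv-\bv}\bigr)\le19\theta\le\delta$. \qed

\begin{remark}
The weights depend on $n$ only through the factor $1/n$ attached to $\bA$ in layers 2--4. If desired, two preliminary layers and $d$ more rows remove this dependence. The first layer computes $\one^\top(\frac1n\be)\one^\top=\frac1n\one^\top$ and then, entrywise, $\bE-\sigma(\bE-\frac1n)=\frac1n\bE$. The second stores $(\frac1n\bE)\bE^\top\bA^\top=\frac1n\bA^\top$ in the new rows.
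\end{remark}

\subsection{Proof of the main result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stack $T$ copies of the network of Theorem~\ref{thm:step}, with
\[
\delta=\frac{\epsilon\mu}{10(1+\mu)},\qquad\Gamma=R+\frac1\mu+\epsilon .
\]

\emph{Accuracy.} By \eqref{eq:basic}, $u_0\le5(R+1/\mu)$. If the first $t$ steps have error at most $\delta$, then Theorem~\ref{thm:convergence} gives $u_t\le\max\{u_0,\epsilon\}\le5\Gamma$. This says that $\norm{\nabla f(\bx_t)}\le\mu\Gamma$, so by Theorem~\ref{thm:step} the next step has error at most $\delta$ as well. By induction, every step has error at most $\delta\le\epsilon$. Under the additional conditions on $\epsilon$ and $T$, Theorem~\ref{thm:convergence} and \eqref{eq:basic} give $\norm{\bx_T-\hat\bw}\le u_T/5\le\epsilon/5$.

\emph{Width.} With $\omega=(1+\mu)/(\epsilon\mu^2)\ge1/\mu$, we have $d/(\delta\mu)=10d\omega$ and $\Gamma/\delta=10(1+\mu R)\omega+10(1+1/\mu)$. So the width is $O(d+(d+\mu R)\omega)$.

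\emph{Depth.} Let $Z=(1+\mu)^3/(\epsilon^2\mu^2)$. Then $Z\ge27/4$, so $Z^3\ge200$. Since $\kappa\le(1+\mu)/\mu$, we get $20\kappa/\delta\le200Z\le Z^4$. Each copy therefore has depth
\[
7+\ell\le8+\log_2\bigl(8\kappa^2\ln Z\bigr)=11+2\log_2\kappa+\log_2\ln Z=11+k.\qedhere
\]
\end{proof}

\end{document}
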